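# On the Cost of Near-Optimal Deception in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An opponent who remembers only how often we played each of our $k$ actions in the last $m$ rounds can be steered and then exploited. Ahmadi, Blum, Chakarov and Dutz gave a dynamic program that secures half of the optimal payoff against such an opponent, and asked whether one can do better in time polynomial in $m$. We show that, for nonnegative payoffs, a dynamic program with $m^{O(k/\varepsilon)}$ states secures a $1-\varepsilon$ fraction. Our main result is an unconditional matching lower bound for pure dynamic programs, and for linear and semidefinite programs in which the payoffs enter only the objective, linearly. For $k\ge5$, small $\varepsilon$, large $m$ and any horizon $T\ge 6m/\varepsilon$, such a program needs size $m^{\Omega(k/\varepsilon)}$ to estimate the optimum within $\varepsilon T$ for all payoffs in $[0,1]$. The opponent uses limited-memory Empirical Risk Minimization in a general-sum game and has at most $(m+1)^{k-1}$ actions. For unrestricted algorithms, the same games rule out an efficient approximation scheme unless $\mathrm{FPT}=\mathrm{W}[1]$.

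## 1 Introduction

In this paper, we ask how much computation it takes to deceive a forgetful opponent almost optimally. We use the model of Ahmadi et al. [1]. An optimizer with $k$ actions repeatedly faces a *count-based* learner, who responds to the number of times each action was played in the last $m$ rounds. Every action earns a payoff now and shapes the next $m$ responses.

One natural plan alternates between $m$ rounds of preparation and $m$ rounds of exploitation. Ahmadi et al. optimize such plans in time polynomial in $m$, for fixed $k$, and obtain a $1/2$-approximation. Their more accurate algorithms take time exponential in $m$. Is $1/2$ a real barrier? If not, how quickly must the cost grow with the accuracy?

Lower bounds here face two difficulties. The opponent observes only a few numbers, which leaves little room to encode a hard problem. Those numbers also change gradually, so an optimizer stuck at an unfavorable count can often reach a favorable one by giving up a negligible number of rounds. We construct games in which such repairs do not help.

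### 1.1 Our Contributions

We first answer the question of [1] with an approximation scheme that is polynomial in $m$. We then prove, without any complexity assumption, that its exponent is optimal up to an absolute constant among pure dynamic programs and linear and semidefinite formulations. The same construction gives conditional bounds for unrestricted algorithms.

**Table 1.** The upper bounds hold for every count-based learner and nonnegative payoffs, and $k_B$ is the number of the opponent's actions. The lower bounds use $k\ge5$, small $\varepsilon$, large $m$, payoffs in $[0,1]$ and the general-sum games of Definition 1.

| Result | Guarantee | Cost | Scope |
|---|---|---|---|
| [1, Thm. 4] | $\mathrm{OPT}/2$ | $O(k_Bk^3(m+2k)^{2k})$ | dynamic program |
| Thm. 1 | $(1-\varepsilon)\mathrm{OPT}$ | $k_B(m+1)^{O(k/\varepsilon)}$ | dynamic program |
| Thm. 2 | error $\varepsilon T$ | at least $m^{\Omega(k/\varepsilon)}$ | Definitions 2 and 3, $T\ge6m/\varepsilon$ |
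| Thm. 3(a) | error $\varepsilon T$ | not $\psi(\varepsilon)m^{O(1)}$ | unless $\mathrm{FPT}=\mathrm{W}[1]$ |
| Thm. 3(b) | error $\varepsilon T$ | not $2^{\mathrm{poly}(1/\varepsilon)}m^{O((1/\varepsilon)^{1-\delta})}$ | under the Satisfiability Hypothesis |

### 1.2 Related Work

*Optimizing against Learners.* The closest work is [1], whose dynamic program for two blocks of rounds we extend to many blocks. Hardness is known against learners with unlimited memory [1, 2, 3, 4], in games where the optimizer's action set grows with the instance. Rewards that depend on a sliding window also appear in bandit problems [5, 6], where the emphasis is on regret. Both [1] and [6] optimize a repeated sequence after discarding its first $m$ rounds.

*Optimality of Approximation Schemes.* Our algorithm uses the shifting technique [7, 8]. Marx [9] introduced tiling problems to bound the running time of such schemes. Cáceres, Kisfaludi-Bak and Odak [10] proved tight bounds for geometric problems under Gap-ETH. Our intermediate problem resembles the tilings with inequalities of [11], and we check consistency with random linear fingerprints in the manner of Freivalds [12]. We do not assume the Exponential Time Hypothesis, which a recent preprint [13] describes as refuted. Like that preprint, we use the weaker hypothesis of Stearns and Hunt [14].

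*Limits of Dynamic and Convex Programs.* Jukna and Seiwert [15] study approximation by pure dynamic programs. We use the connection between convex formulations and matrix factorizations [16, 17], the theorem of Lee, Raghavendra and Steurer [18], and the sum-of-squares lower bounds of [19, 20]. The idea of letting a solution consist of pointers into the input goes back to Raz and McKenzie [21]. Our contribution is a reduction that brings these tools to repeated play and loses only a constant factor in the exponent.

## 2 Model

The optimizer has action set $\mathcal A$, of size $k$, and payoff function $u$. The opponent has $k_B$ actions and payoff function $u^B$. A *play* is a sequence $a_1,\dots,a_T\in\mathcal A$. The *window* of round $t$ consists of rounds $\max(1,t-m),\dots,t-1$, and $c_t\in\mathbb N^{\mathcal A}$ counts the actions in it. We write $\mathbf 1_a$ for the unit vector of action $a$.

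### 2.1 Opponent Strategies

A count-based rule $f$ maps $c_t$ to a possibly mixed action. A play earns $\sum_t\bar u(a_t,f(c_t))$, where $\bar u$ denotes expected payoff, and $\mathrm{OPT}$ is the maximum over plays. As in [1], evaluating $f$ costs $O(kk_B)$ operations. The rule $\mathsf{ERM}_m$ selects the action $b$ with the highest score $\sum_a c_t(a)u^B(a,b)$, breaking ties in a fixed order.

Our lower bounds use an opponent who is paid by the quadratic (Brier) scoring rule to predict the optimizer.

**Definition 1 (Forecasting game).** The opponent's actions are the vectors in $\mathcal C=\{b\in\mathbb N^{\mathcal A}:\sum_a b(a)=m\}$, and
$$u^B(a,b)=2m\,b(a)-\|b\|_2^2 .$$
The opponent uses $\mathsf{ERM}_m$. One action $\star\in\mathcal A$ is distinguished, and $m\mathbf 1_\star$ comes first in the tie-breaking order. The optimizer's payoff is an arbitrary $u\in[0,1]^{\mathcal A\times\mathcal C}$.

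Against counts $c\in\mathcal C$, action $b$ has score $m(\|c\|_2^2-\|b-c\|_2^2)$. Hence the opponent plays exactly $c_t$ in every round $t>m$. It plays $m\mathbf 1_\star$ as long as it has seen no action other than $\star$. The matrix $u$ has $M\le k(m+1)^{k-1}$ entries.

### 2.2 Dynamic Programs and Formulations

The following objects may depend arbitrarily on $k$, $m$, $T$, the accuracy and the opponent, but not on $u$.

**Definition 2 (Pure dynamic program).** A *pure dynamic program* starts from $0$ and the entries of $u$. Each step computes the maximum of two earlier values, or a linear combination of two earlier values with fixed nonnegative coefficients. Its *size* is the number of steps, and its *value* is the result of the last step.

For a fixed opponent, the exact dynamic programs of [1] are pure, as are the recurrences behind their $1/2$-approximation.

**Definition 3 (Formulation).** A *semidefinite formulation* of size $N$ consists of a nonempty set $\mathcal X$ and an affine map $\mu$. The set $\mathcal X$ is the intersection of the $N\times N$ positive semidefinite cone with an affine subspace. The *value* on $u$ is $\sup_{X\in\mathcal X}\langle u,\mu(X)\rangle$. The formulation is *linear* if all matrices in $\mathcal X$ are diagonal.

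*Remark 1.* A pure dynamic program of size $N$ gives a linear formulation of size $O(N)$ with the same value [22]. Send one unit of flow backward from the last step. A maximum splits its flow between its arguments, and a linear combination passes to each argument its flow times the coefficient. By induction, the sum of the inputs weighted by their flows is at most the value. Equality holds when each maximum sends all its flow to a largest argument.

## 3 An Approximation Scheme for Memory-Limited Learners

**Theorem 1.** *Let $L\ge2$ be an integer and let $u$ be nonnegative. Against any count-based rule with memory $m$, and for any $T$, a play with payoff at least $(1-1/L)\mathrm{OPT}$ can be found with*
$$O\big(L^2k^{L+1}k_B(m+1)^{2(k-1)L+1}\big)$$
*operations. The play is given as at most three sequences with their numbers of repetitions. A pure dynamic program of this size has value between $(1-1/L)\mathrm{OPT}$ and $\mathrm{OPT}$.*

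The algorithm divides the horizon into blocks of $m$ rounds and gives up the payoff of every $L$-th block. It then fills $L$ consecutive blocks simultaneously, one position at a time. Every window is a suffix of one block followed by a prefix of the next, so the total counts and prefix counts of the blocks are a sufficient state. The proof is in Appendix A.

## 4 Hardness Results

### 4.1 An Unconditional Lower Bound

**Theorem 2.** *There are absolute constants $\gamma,\varepsilon_0>0$ with the following property. Fix $k\ge5$ and $0<\varepsilon\le\varepsilon_0$. Let $m$ be sufficiently large in terms of $k$ and $\varepsilon$, and let $T\ge6m/\varepsilon$. If a semidefinite formulation has value within $\varepsilon T$ of $\mathrm{OPT}$ in every forecasting game with these parameters, then its size is at least $m^{\gamma k/\varepsilon}$.*

Since $\mathrm{OPT}\le T$, the bound also applies to $(1-\varepsilon)$-approximations. Combine it with Remark 1 and with Theorem 1 for $L=\lceil1/\varepsilon\rceil$. In this range of parameters, the smallest pure dynamic program, linear formulation and semidefinite formulation therefore all have size
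$$m^{\Theta(k/\varepsilon)} .$$

### 4.2 Lower Bounds for Unrestricted Algorithms

The *Satisfiability Hypothesis* [14], in the form we use, states that there is no $\delta'>0$ for which 3-SAT with $K$ clauses can be solved deterministically in time $2^{O(K^{1-\delta'})}$.

**Theorem 3.** *Fix $k\ge5$. Suppose a deterministic algorithm is given an integer $1/\varepsilon$ and a forecasting game with optimizer payoffs in $\{0,1\}$, and finds a play of length $T=6m/\varepsilon$ with payoff at least $\mathrm{OPT}-\varepsilon T$.*

*(a) If it runs in time $\psi(\varepsilon)m^{O(1)}$ for a computable $\psi$, then $\mathrm{FPT}=\mathrm{W}[1]$.*

*(b) If it runs in time $2^{\mathrm{poly}(1/\varepsilon)}m^{O((1/\varepsilon)^{1-\delta})}$ for some $0<\delta<1$, then the Satisfiability Hypothesis fails.*

### 4.3 The Reduction

Both theorems follow from one reduction. A *constraint system* over $[n]$, where $n\ge2$, has $q$ *scopes*, each a $D$-tuple of variables, and a *list* $U_p\subseteq[n]^D$ for each scope $p$. For an assignment $\alpha$ of values in $[n]$ to the variables, $\mathrm{viol}_U(\alpha)$ counts the scopes whose tuple of values is not in the list. When payoffs lie in $\{0,1\}$, we say that a round is *won* or *lost*.

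**Proposition 1.** *Let $k\ge5$ and $d=\lfloor(k-3)/2\rfloor$. Fix $n$ and $q$ scopes of arity $D$, and set $\eta=1/(1000q)$. There is an explicit $m_0\le k\,2^{O(qD)}n^{2D/d}$ such that, for all $m\ge m_0$ and $T\ge6m/\eta$, there exist:*

- *a forecasting game with $\{0,1\}$ payoffs $u_U$ for each choice $U$ of lists;*
- *a play $\pi_\alpha$ for each assignment $\alpha$, independent of $U$;*
- *numbers $\Lambda_0\le\eta T$ and $0<\Lambda_1\le T$, independent of $U$ and $\alpha$.*

*They have the following properties.*

*(i) Under $u_U$, the play $\pi_\alpha$ loses exactly $\Lambda_0+\Lambda_1\mathrm{viol}_U(\alpha)$ rounds.*

*(ii) If $U$ has no satisfying assignment, every play loses at least $4\eta T$ rounds under $u_U$.*

*The matrix $u_U$ is computable in time $2^{\mathrm{poly}(q,D)}m^{O(k)}$.*

The optimizer stores an assignment in the timing of rarely played actions and rewrites it every $m$ rounds. As the old copy leaves the window and the new one enters, the counts reveal corresponding entries of both. Counts of a prefix can never decrease, which enforces comparisons between neighboring entries. These comparisons verify a sequence of checksums, and a false solution must be altered $\Omega(q)$ times to pass them.

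We prove Proposition 1 in Appendix B and derive Theorems 2 and 3 in Appendix C.

## 5 Discussion and Future Work

For fixed $k$, every approximation ratio below $1$ is attainable in time polynomial in the opponent's memory. With five or more actions, pure dynamic programs and convex formulations pay for high accuracy with an exponent proportional to $k/\varepsilon$.

*Open questions.* Our lower bounds do not cover zero-sum games or $k\le4$. The constants in the upper and lower exponents are also far apart. In particular, we do not determine the best exponent for ratios just above $1/2$.

## A Proof from Section 3

*Proof of Theorem 1.*

**Optimizing $L$ blocks.** Given weights $\omega_t\in\{0,1\}$, we maximize $\sum_{t\le Lm}\omega_t\bar u(a_t,f(c_t))$. Fix the total counts $z=(z_1,\dots,z_L)$ of the blocks. A state at position $j$ is a tuple $y=(y_1,\dots,y_L)$, where $y_i\le z_i$ counts the first $j$ actions of block $i$. Set $V_z[0,0]=0$ and
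$$V_z[j,y]=\max_{(a^1,\dots,a^L)}\Big(V_z[j-1,y']+\sum_{i=1}^L\omega_{(i-1)m+j}\,\bar u\big(a^i,f(z_{i-1}-y'_{i-1}+y'_i)\big)\Big).$$
Here $y'_i=y_i-\mathbf 1_{a^i}$ must be nonnegative, and $z_0=y'_0=0$.

Paths from $[0,0]$ to $[m,z]$ correspond bijectively to plays with block totals $z$. Along such a path, the argument of $f$ is the count vector of round $(i-1)m+j$. The optimum is therefore $\max_zV_z[m,z]$, and backtracking recovers a play. There are at most $(m+1)^{2(k-1)L+1}$ entries, each costing $O(k^L\cdot Lkk_B)$ operations.

**Shifting.** Divide the horizon into blocks of length $m$, the last possibly shorter. For $i\in[L]$, ignore the blocks whose index is $i$ modulo $L$. Let $A_i$ be the maximum payoff obtainable in the remaining rounds.

Cut the horizon just before each ignored block. Every counted round then has its whole window in its own segment, so the segments can be optimized independently. Each has at most $Lm$ rounds, and we pad shorter ones with rounds of weight zero. All segments except the first and last pose the same problem. Thus three runs of the recurrence give $A_i$ and a play attaining it.

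Payoffs are nonnegative, so this play earns at least $A_i$, and $A_i\le\mathrm{OPT}$. Each round of an optimal play is ignored for exactly one $i$, so $\sum_iA_i\ge(L-1)\mathrm{OPT}$. We return the best of the $L$ plays. The computation of $\max_iA_i$ is a pure dynamic program. ∎

## B Proof of Proposition 1

Let $\mathbb F$ be the field with $2^{5q}$ elements. Identify $[n]$ with a subset of $\mathbb F^e$, where $e=\lceil\log_2 n/(5q)\rceil$. Put $\Gamma=(\mathbb F^e)^D$, so that $U_p\subseteq\Gamma$ and $|\Gamma|\le(2^{5q}n)^D$.

Number the scopes by $I=\{q,\dots,2q-1\}$. Let $W\subseteq\Gamma^I$ be the subspace of tuples in which all occurrences of each variable have the same value. The system is satisfiable exactly when some $g\in W$ has $g_p\in U_p$ for all $p\in I$.

### B.1 Checksums

For $Z\subseteq[4q]\times I$, call $i\in[4q]$ *clean* if $Z$ contains no pair $(i,p)$.

**Lemma 1.** *There are linear maps $H_1,\dots,H_{4q}:\Gamma^I\to\Gamma$ that vanish on $W$ and have the following property. Suppose $|Z|\le q$ and $g^0,\dots,g^{4q}\in\Gamma^I$ satisfy*

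1. *$g^i_p=g^{i-1}_p$ for all $(i,p)\in([4q]\times I)\setminus Z$, and*
2. *$H_ig^i=0$ for all clean $i$.*

*Then $g^i\in W$ for some clean $i$. The maps are described by matrices that can be found in time $2^{\mathrm{poly}(q,D)}$.*

*Proof.* First let $e=1$. Choose the $H_i$ independently and uniformly among the linear maps that vanish on $W$. For $g\notin W$, the value $H_ig$ is uniform in $\Gamma$.

Fix $Z$. At most $|\Gamma|^{2q}$ sequences satisfy condition 1, and at least $3q$ indices are clean. A sequence with $g^i\notin W$ for every clean $i$ thus satisfies condition 2 with probability at most $|\Gamma|^{-3q}$. There are at most $2^{4q^2}$ sets $Z$, so a counterexample exists with probability at most $2^{4q^2}|\Gamma|^{-q}<1$. Exhaustive search finds suitable matrices in the stated time.

For these matrices and a fixed $Z$, the sequences satisfying both conditions form a vector space. It is the union, over clean $i$, of its subspaces $\{g^i\in W\}$. A proper subspace contains at most a $1/|\mathbb F|$ fraction of the space, and $4q<|\mathbb F|$. Hence a single clean index $i(Z)$ works for all these sequences.

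For general $e$, apply the same matrices to each of the $e$ coordinates separately. The index $i(Z)$ works in every coordinate, so $g^{i(Z)}\in W$. ∎

### B.2 Arrays with Monotone Rows

Set $Q=\lceil|\Gamma|^{1/d}\rceil$ and $R=96q^2Q^2$. An *array* has rows $j=0,1,\dots$, columns $p=0,\dots,3q-1$, and entries $P^j_p\in\{0,\dots,R\}^d$. Each row must be nondecreasing in every coordinate. Given a binary relation $C_p$ for each column, a *fault* is a pair $(j,p)$ with $j\ge1$ and $(P^{j-1}_p,P^j_p)\notin C_p$.

**Lemma 2.** *There are relations $C_p$, depending on $U$, such that:*

*(i) Each assignment $\alpha$ has an infinite array, independent of $U$, with exactly $\mathrm{viol}_U(\alpha)$ faults in each row $j\ge1$.*

*(ii) If $U$ is unsatisfiable, every array with rows $0,\dots,32q$ has at least $q$ faults.*

*Proof.* Write $H_ig=\sum_{p\in I}H_{i,p}g_p$. For columns $p\notin I$, set $H_{i,p}=0$ and $U_p=\{0\}$.

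**Construction.** A *record* is a triple $(\lambda,g,s)$ with a *label* $0\le\lambda<16q$, a *content* $g\in\Gamma$ and an *input* $s\in\Gamma$. Write $\lambda=4(i-1)+\phi$, with *stage* $i\in[4q]$ and *phase* $\phi\in\{0,1,2,3\}$. In column $p$, the record has *output* $s+H_{i,p}g$.

Let $z$ be the output if $p+\phi$ is even, and the input otherwise. Fix an injection $\Gamma\to\{0,\dots,Q-1\}^d$, and write $z[r]$ for the $r$-th digit of $z$. Put $\tilde z[r]=z[r]$ if $\phi\le1$, and $\tilde z[r]=Q-1-z[r]$ otherwise.

The *code* of the record in column $p$ is the vector whose $r$-th coordinate has the digits
$$\Big(\lambda,\ \big\lfloor (p+\phi)/2\big\rfloor,\ \tilde z[r],\ (p+\phi)\bmod2,\ g[r]\Big),$$
most significant first, in the mixed radix $(16q,3q,Q,2,Q)$. Given $p$, the code determines $\lambda$, $g$ and $z$, and hence the record.

The relation $C_p$ consists of the pairs of codes of records $(\lambda',g',s')$ and $(\lambda,g,s)$, in this order, such that:

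- $\lambda\equiv\lambda'+1\pmod{16q}$ and $g=g'\in U_p$;
- $s=s'$, unless $\lambda$ has phase $0$;
- the second record has input $0$ if $p=q$, and output $0$ if $p=2q-1$.

**Proof of (i).** Let $g\in W$ be the tuple given by $\alpha$, and set $g_p=0$ for $p\notin I$. In row $j$, use the label $j\bmod16q$, and let $i$ be its stage. Give column $p$ the content $g_p$ and the input $\sum_{p'<p}H_{i,p'}g_{p'}$.

The output of each column is the input of the next. From one column to the next, therefore, either the second digit increases, or the first three digits agree and the fourth increases. So the rows are nondecreasing. Since $H_ig=0$, all conditions of $C_p$ hold except possibly $g_p\in U_p$.

**Proof of (ii).** Suppose there are fewer than $q$ faults. Then some column to the left of $I$ and some column to the right of $I$ have no faults. In both, the label advances by one modulo $16q$ in each row. When the right column has label $0$, monotonicity forces the left column to have label $0$. Their labels therefore agree in every row. By monotonicity again, every code between them has this common label.

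Choose a row $j_0\in\{1,\dots,16q\}$ with common label $0$. Stage $i$ occupies rows $j_0+4i-4,\dots,j_0+4i-1$. Let $Z$ contain $(i,p)\in[4q]\times I$ if column $p$ has a fault in those rows. For $0\le i\le4q$, let $g^i_p$ be the content in row $j_0+4i-1$ and column $p$, or $0$ if that entry is not a code. Then $|Z|<q$, and condition 1 of Lemma 1 holds.

Let $i$ be clean. Throughout stage $i$, each column $p\in I$ has a fixed content $g^i_p\in U_p$ and a fixed input. Consider adjacent columns $p,p+1\in I$. In the two phases with $p+\phi$ even, their first two digits agree, so their third digits are ordered. The phase with $\phi\le1$ shows that the output of $p$ is at most the input of $p+1$, digit by digit. The other phase shows the reverse. They are thus equal.

The first input and last output are zero, so telescoping gives $H_ig^i=0$. By Lemma 1, $g^i\in W$ for some clean $i$. This tuple satisfies the system, a contradiction. ∎

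### B.3 The Game

Set
$$\beta=dR,\qquad m_0=12000q^2\beta,\qquad w=\lfloor m/(6q)\rfloor,\qquad \ell=3qw .$$
Since $Q\le2(2^{5q}n)^{D/d}$, the stated bound on $m_0$ holds. For $m\ge m_0$ we have $w>2\beta$, $\ell\le m/2$ and $m/7\le qw\le m/6$.

Besides $\star$, the optimizer has actions of two *colors*, $0$ and $1$. Each color has one *filler* action and $d$ *token* actions. This accounts for $2d+3$ actions. If $k$ is even, there is one spare action.

For $c\in\mathcal C$, let $h_\sigma$ be the total count of actions of color $\sigma$, and let $y_\sigma\in\mathbb N^d$ be the vector of its token counts. Write $\mathbf R=(R,\dots,R)$. We set $u_U(a,c)=1$ exactly when $c(\star)=m-\ell$, $h_0+h_1=\ell$, and one of the following holds.

- **(W1)** $a=\star$, and some color $\sigma$ has $h_\sigma=\ell$ and $y_\sigma=\mathbf R$.
- **(W2)** $a$ has color $\sigma$, $h_\sigma=pw+\theta$ for integers $0\le p<3q$ and $\beta\le\theta<w-\beta$, and $(\mathbf R-y_{1-\sigma},\,y_\sigma)\in C_p$.

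All other payoffs are $0$. Membership in $C_p$ is tested by decoding, and the lists have size at most $n^D\le m^k$. This gives the stated construction time.

**Proof of Proposition 1(i).** Take the array of $\alpha$ from Lemma 2, and set $P^j_{-1}=0$. Write $T=T'+Jm$ with $m\le T'<2m$. The play $\pi_\alpha$ begins with $T'$ stars and continues with blocks $j=0,\dots,J-1$.

Block $j$ consists of $3q$ *slots*, each with $w$ actions of color $j\bmod2$, followed by $m-\ell$ stars. Slot $p$ begins with the tokens $P^j_p-P^j_{p-1}$. The last slot also ends with the tokens $\mathbf R-P^j_{3q-1}$. All other colored actions are fillers. Each of these groups of tokens has at most $\beta$ members.

The initial stars and the colored rounds of block $0$ are lost, because the opponent's action has $\star$-coordinate greater than $m-\ell$. The stars of every block win by (W1).

Now let $j\ge1$ and $\sigma=j\bmod2$. At position $\theta\in\{0,\dots,w-1\}$ of slot $p$, the window has $m-\ell$ stars and $h_\sigma=pw+\theta$. The first and last $\beta$ positions are therefore lost. At every other position,
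$$(\mathbf R-y_{1-\sigma},\,y_\sigma)=(P^{j-1}_p,P^j_p),$$
so the round is lost exactly when $(j,p)$ is a fault. This proves the formula with
$$\Lambda_0=T'+\ell+6q\beta(J-1),\qquad\Lambda_1=(J-1)(w-2\beta).$$
Finally, $\Lambda_0\le3m+6q\beta T/m\le\eta T/2+\eta T/2$, and $0<\Lambda_1\le T$.

**Proof of Proposition 1(ii).** Let $U$ be unsatisfiable and fix any play. We claim that every interval of $34qm$ rounds after round $m$ contains at least $qw$ losses. Suppose some interval contains fewer.

*Locating the blocks.* The first won round of the interval is among its first $qw$ rounds. Its window contains $m-\ell\ge m/2$ stars, at distinct residues modulo $m$. Fewer than $2qw\le m/3$ residues $\rho$ have a lost round of the interval congruent to $\rho$ or $\rho+1$. Choose a star of this window whose residue is not among them, and call its round $t_{-1}$.

Set $t_j=t_{-1}+(j+1)m$. For $0\le j\le32q$, rounds $t_j$ and $t_j+1$ lie in the interval and are won. Both windows therefore have $m-\ell$ stars. They differ by removing round $t_{j-1}$ and adding round $t_j$. By induction, $a_{t_j}=\star$ for every such $j$.

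Let $E_j=\{t_{j-1},\dots,t_j-1\}$ be the window of $t_j$. By (W1), it contains $m-\ell$ stars and $\ell$ actions of a single color, with token vector $\mathbf R$. Let $Y_j(h)$ be the token vector of its first $h$ colored actions. This vector is nondecreasing in $h$.

*Reading off arrays.* Let $j\ge1$ and $h=pw+\theta$, with $0\le p<3q$ and $0\le\theta<w$. The $(h+1)$-st colored round of $E_j$ lies in the interval. Suppose it is won, and let $\sigma$ be its color.

Its window is a suffix of $E_{j-1}$ followed by a prefix of $E_j$. By (W2), $h_\sigma<\ell$, so the window contains color $1-\sigma$. This must be the color of $E_{j-1}$. Hence $h_\sigma=h$ and $y_\sigma=Y_j(h)$. The other $\ell-h$ colored actions in the window are the last $\ell-h$ colored actions of $E_{j-1}$, so $y_{1-\sigma}=\mathbf R-Y_{j-1}(h)$. Thus (W2) gives
$$(Y_{j-1}(h),\,Y_j(h))\in C_p .$$

For each $\theta\in\{0,\dots,w-1\}$, consider the array $P^j_p=Y_j(pw+\theta)$. By Lemma 2 it has at least $q$ faults, and we have just shown that each fault corresponds to a lost round. Distinct triples $(j,p,\theta)$ give distinct rounds. So the interval has at least $qw$ losses, which proves the claim.

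Since $T\ge6000qm$, the total number of losses is at least
$$\Big\lfloor\frac{T-m}{34qm}\Big\rfloor\cdot\frac m7\ \ge\ \frac{T}{245q}\ \ge\ 4\eta T .\qquad∎$$

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

The *psd rank* of a nonnegative matrix $G$ is the least $r$ such that $G(S,x)=\operatorname{tr}(A_SB_x)$ for positive semidefinite $r\times r$ matrices $A_S,B_x$. It is subadditive. A matrix of inner products of nonnegative vectors of length $M$ has psd rank at most $M$.

For $F:\{0,1\}^v\to\mathbb R_{\ge0}$, let $\deg_{\rm sos}F$ be the least $\Delta$ such that $F$ equals, on the cube, a sum of squares of polynomials of degree at most $\Delta/2$. We use three known facts.

**Fact 1** ([18, Theorem 1.8]). *For each such $F$ there is $C_F>0$ with the following property. For $n\ge2v$, the matrix $(S,x)\mapsto F(x_S)$, indexed by $S\in\binom{[n]}v$ and $x\in\{0,1\}^n$, has psd rank at least $C_F(n/\log n)^{(\deg_{\rm sos}F-2)/4}$.*

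**Fact 2** ([19, 20]). *There is $\kappa>0$ such that, for every large $q$, some unsatisfiable 3-CNF formula $\Phi$ with $q$ clauses has $\deg_{\rm sos}(\mathrm{viol}_\Phi-\delta)\ge\kappa q$ for all $0<\delta\le1$. Here $\mathrm{viol}_\Phi$ counts violated clauses.*

Specifically, those works give unsatisfiable formulas of constant clause density with a pseudo-expectation of linear degree that satisfies every clause. It assigns the negative value $-\delta$ to $\mathrm{viol}_\Phi-\delta$. Repeating clauses makes their number exactly $q$.

**Fact 3.** *For $\mathcal X$ as in Definition 3, an affine function that is nonnegative on $\mathcal X$ agrees there with $X\mapsto\operatorname{tr}(XY)+\xi$ for some $Y\succeq0$ and $\xi\ge0$.*

This is semidefinite duality. Restrict to the range of a matrix of maximum rank in $\mathcal X$. That range contains the ranges of all members of $\mathcal X$, and Slater's condition holds on it.

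**The games and plays.** Set $q=\lfloor1/(1000\varepsilon)\rfloor$, so that $\eta\ge\varepsilon$. Take $\Phi$ from Fact 2, let $v$ be its number of variables, and put $F=\mathrm{viol}_\Phi-\eta/2$. This function does not depend on $m$ or $T$.

Apply Proposition 1 with the clauses of $\Phi$ as scopes, so $D=3$. For fixed $k$ and $\varepsilon$, we can take $n=\Theta(m^{d/6})$ with $m_0\le m$.

For $x\in\{0,1\}^n$, let the list of a clause contain $(i_1,i_2,i_3)$ exactly when $(x_{i_1},x_{i_2},x_{i_3})$ satisfies that clause. Call the resulting payoff matrix $u_x$. An assignment $\alpha$ violates $\mathrm{viol}_\Phi(x\circ\alpha)\ge1$ constraints. Hence $\mathrm{OPT}\le T-4\eta T$ for every $u_x$.

For $S\in\binom{[n]}v$, let $\alpha$ list $S$ in increasing order. Let $\nu_S(a,b)$ count the rounds of $\pi_\alpha$ in which the two players choose $(a,b)$. Set
$$\tau=T-\Lambda_0-\Lambda_1\eta/2\ \ge\ T-\tfrac32\eta T .$$
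Proposition 1(i) gives
$$\tau-\langle u_x,\nu_S\rangle=\Lambda_1F(x_S).\tag{1}$$

**A small formulation factors this matrix.** Let $(\mathcal X,\mu)$ have size $N$ and error at most $\varepsilon T\le\eta T$. For every $u\in[0,1]^M$, its value is at least $\langle u,\nu_S\rangle-\eta T$. The cube is compact and convex, and $\mathcal X$ is convex, so the minimax theorem gives
$$\sup_{X\in\mathcal X}\ \min_{u\in[0,1]^M}\langle u,\mu(X)-\nu_S\rangle\ge-\eta T .$$
Consequently there is $X_S\in\mathcal X$ with $\nu_S=\mu(X_S)+\zeta_S^+-\zeta_S^-$, where $\zeta^\pm_S\ge0$ and $\|\zeta^+_S\|_1\le\frac32\eta T$. Writing $\mathbf 1$ for the all-ones vector, the left side of (1) equals
$$\Big[\tau-\tfrac32\eta T-\langle u_x,\mu(X_S)\rangle\Big]+\langle\mathbf 1-u_x,\zeta_S^+\rangle+\langle u_x,\zeta_S^-\rangle+\Big[\tfrac32\eta T-\|\zeta_S^+\|_1\Big].$$

For every $X\in\mathcal X$,
$$\langle u_x,\mu(X)\rangle\le T-4\eta T+\eta T\le\tau-\tfrac32\eta T .$$
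By Fact 3, the first term therefore has the form $\operatorname{tr}(X_SY_x)+\xi_x$, and its psd rank is at most $N+1$. The other terms have psd rank at most $M$, $M$ and $1$.

**The exponent.** Facts 1 and 2, together with $d\ge k/6$, now give
$$N+2M+2\ \ge\ C_F\Big(\frac n{\log n}\Big)^{(\kappa q-2)/4}\ \ge\ m^{k(\kappa q-2)/144-o(1)} .$$
Choose $\varepsilon_0$ so that Fact 2 applies, $\kappa q\ge200$ and $q\ge1/(2000\varepsilon)$. Then $(\kappa q-2)/144>\kappa q/200\ge1$, while $M=O(m^{k-1})$. For large $m$ we obtain
$$N\ge m^{k\kappa q/200}\ge m^{\gamma k/\varepsilon},\qquad\gamma=\kappa/400000 .\qquad∎$$

### C.2 Proof of Theorem 3

Given a constraint system, apply Proposition 1 with $m=m_0$, and run the algorithm with $\varepsilon=\eta$. Its play loses at most $2\eta T$ rounds if the system is satisfiable, and at least $4\eta T$ otherwise. Evaluating the play thus decides satisfiability.

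**(a)** The existence of a clique of size $h$ in an $n$-vertex graph is a system with $h$ variables and $q=\binom h2$ scopes of arity $2$. Each list consists of the ordered pairs of adjacent vertices. Here $m_0\le2^{O(q)}n^4$, so the algorithm makes Clique fixed-parameter tractable. Clique is W[1]-complete.

**(b)** Take a 3-CNF formula with $K$ clauses. By the standard transformation, which increases $K$ by a constant factor, we may assume that each variable occurs in at most three clauses. Split the clauses into $q$ groups of at most $\lceil K/q\rceil$ clauses. The *type* of a variable is the set of groups in which it occurs. At most $q^2$ types contain any given group.

Let $b=\lceil K/q^3\rceil$. Divide the variables of each type into bundles of size $b$, with at most one smaller bundle per type. A group involves at most $3\lceil K/q\rceil/b+q^2\le4q^2$ bundles.

Treat each bundle as one variable over a domain of size $n=2^b$. Treat each group as one constraint of arity $D=4q^2$, padded with dummy variables, whose list contains the tuples satisfying all its clauses. This system is satisfiable exactly when the formula is, and $m_0=2^{O(q^3+K/q)}$.

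The total running time is therefore $2^{O(q^C+K/q^\delta)}$ for some constant $C\ge1$. Taking $q=\lceil K^{1/(2C)}\rceil$ gives time $2^{O(K^{1-\delta/(2C)})}$, which contradicts the Satisfiability Hypothesis. ∎
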